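\documentclass[a4paper,11pt]{article}
\usepackage[top=2.5cm, bottom=2.5cm, left=2cm, right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\T}{\top}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\range}{range}
\newcommand{\myskip}{\medskip\noindent}

\begin{document}

\title{Fitting an ellipsoid to random points, one point at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of passing a centered ellipsoid through $n$ independent Gaussian points in $\bbR^d$.
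Bandeira, Maillard, Mendelson and Paquette, and independently two other groups, showed that this can be done with high probability when $n$ is a small multiple of $d^2$.
The known proofs rest on spectral estimates for random matrices with dependent entries, or on universality arguments.
We give a short proof that uses neither. It fits the points one after the other, never touching the eigenvalues that have moved too far from $1$, and needs only textbook concentration for a single Gaussian vector.
It produces a well-conditioned ellipsoid for all $n \leq d^2/100$, with a failure probability exponentially small in $d$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

How many independent Gaussian points in $\bbR^d$ can lie on the boundary of one ellipsoid centered at the origin?
In matrix terms, one looks for $\Sigma \succeq 0$ in the space $\mcS_d$ of real symmetric $d \times d$ matrices such that $x_i^\T \Sigma x_i = 1$ for each of the points $x_1, \cdots, x_n$.
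The question goes back to Saunderson, Chandrasekaran, Parrilo and Willsky \cite{Sau11,SCPW12,SPW13}, who predicted a transition at $n \sim d^2/4$.
The order $d^2$ was reached in 2023 \cite{BMMP24,HKPX23,TW23}, and the constant $1/4$ in 2026 \cite{MW26,CPTX26,KS26}.

The purpose of this note is to give an elementary proof of the main theorem of Bandeira, Maillard, Mendelson and Paquette \cite{BMMP24}. We prove it in Section~\ref{sec:proof}, in the following stronger form.

\begin{theorem}[Fitting a quadratic number of points]\label{thm:main}
There are universal constants $c, C > 0$ with the following property.
If $1 \leq n \leq d^2/100$ and $x_1, \cdots, x_n$ are independent with law $\mcN(0, \Id_d/d)$, then
\begin{equation*}
\bbP\Big[\exists \Sigma \in \mcS_d \, : \, \tfrac14 \Id_d \preceq \Sigma \preceq \tfrac74 \Id_d \ \textrm{ and } \ x_i^\T \Sigma x_i = 1 \textrm{ for all } i \leq n\Big] \geq 1 - C e^{-cd}.
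\end{equation*}
\end{theorem}

\noindent
\textbf{On the probability bound --}
The theorem of \cite{BMMP24} asserts that, for every $\beta \geq 1$, a fit $\Sigma \succeq 0$ exists with probability at least $1 - C(\beta) n^{-\beta}$ when $n \leq \alpha(\beta) d^2$.
Since $C e^{-cd} \leq C e^{-c\sqrt{n}} \leq C(\beta) n^{-\beta}$, Theorem~\ref{thm:main} implies it, with $\alpha(\beta) = 1/100$ for all $\beta$.
An exponential bound was anticipated in \cite{BMMP24}, but not proven there.

\subsection{Background and related literature}\label{subsec:literature}

Ellipsoid fitting first arose in the problem of splitting a matrix into a diagonal part and a low-rank part \cite{SCPW12}.
Its links with discrepancy, independent component analysis and Sum-of-Squares lower bounds are surveyed in \cite{PTVW23}.

\myskip
\textbf{Subquadratic bounds --}
A fit was first shown to exist for $n \leq d^{6/5-\varepsilon}$ \cite{SPW13}, then for $n \leq d^{3/2-\varepsilon}$ \cite{GJJPR20}, and then for $n \leq d^2/\mathrm{polylog}(d)$ \cite{PTVW23,KD23}.

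\myskip
\textbf{Quadratic bounds --}
The three proofs of 2023 all study the identity perturbation $\Sigma = \Id_d + \sum_i q_i x_i x_i^\T$ of \cite{PTVW23,KD23}, in which $q$ solves an $n \times n$ linear system.
Hsieh, Kothari, Potechin and Xu \cite{HKPX23} analyze it with graph matrices.
The arguments of \cite{BMMP24} and of Tulsiani and Wu \cite{TW23} are the simplest we know of, and have two stages.
They first bound the inverse of the Gram matrix of the (normalized) $x_i x_i^\T$, by invoking a theorem on random matrices with independent sub-exponential columns, taken from \cite{BM22} and \cite{ALPT10} respectively.
They then prove $\Sigma \succeq 0$ by a union bound over a net of the sphere. This requires truncating the norms $\|x_i\|_2$, bounding the entries of $q$, and treating separately the large and small overlaps of the $x_i$ with each point of the net.

\myskip
\textbf{The sharp threshold --}
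After Bandeira and Maillard \cite{BM23} located the threshold for approximate fitting, three independent works settled the exact problem.
Misiakiewicz and Wen \cite{MW26} apply Gaussian comparison to the dual program, together with a spectral edge theorem for kernel matrices.
De la Cerda, Potechin, Tulsiani and Xu \cite{CPTX26} analyze explicit witnesses with graph matrices.
Koehler and Sohn \cite{KS26} obtain an approximate fit by Lindeberg and leave-one-out arguments, and make it exact through a uniform interpolation theorem.
The fits of \cite{MW26,KS26} are well-conditioned.
These results cover a larger range of $n$ than Theorem~\ref{thm:main}, and their proofs are much longer. We do not recover the constant $1/4$, and have not tried to optimize $1/100$.

\myskip
\textbf{Comparison with the present proof --}
We also start from $\Id_d$, but we solve the equations one at a time.
The current matrix is then independent of the next point, and misses it by about $d^{-1/2}$.
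As long as a constant fraction of the dimensions of $\mcS_d$ is available, this error can be removed by a correction of squared Frobenius norm $O(1/d)$.
We make these squared norms add up, so that their total is $O(n/d)$.
For small $n/d^2$, only a small fraction of the eigenvalues can therefore move far from $1$.
We freeze those that do, which keeps the matrix positive and leaves enough dimensions to continue.
Both stages of the earlier proofs disappear: there is no Gram matrix to invert, and positivity holds by construction.

\myskip
\textbf{Origin of the ideas --}
Without the freezing, our update is the Gram--Schmidt method for solving a linear system row by row.
Freezing what comes close to a barrier, and counting dimensions to see that one can still move, is the principle of the discrepancy arguments of Beck and Fiala \cite{BF81} and of Lovett and Meka \cite{LM15}.
Stepping orthogonally to the current position is also common in that field, see e.g.\ \cite{LWZ24}.
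An ellipsoid that evolves while retaining the points already on its boundary appears in Klartag's work on lattice packings \cite{Kla25}.
Exposing random vectors in turn, and bounding the distance of each to a subspace determined by the earlier ones, is classical in random matrix theory, see e.g.\ \cite{TV06}.
We are not aware of an earlier use of this combination for ellipsoid fitting.

\subsection{A consequence for the dual program}\label{subsec:dual}

The dual statement in \cite{BMMP24} is that no combination of the $x_i x_i^\T$ with coefficients summing to zero is negative definite.
The spectral bounds in Theorem~\ref{thm:main} make this quantitative.
Write $M = M_+ - M_-$ for the decomposition of $M \in \mcS_d$ into positive and negative parts.

\begin{corollary}[Balanced combinations]\label{cor:dual}
On the event of Theorem~\ref{thm:main}, every matrix $M = \sum_{i=1}^n z_i x_i x_i^\T$ with $\sum_{i=1}^n z_i = 0$ satisfies $\Tr[M_-] \leq 7 \Tr[M_+]$.
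\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:dual}]
As $\Tr[\Sigma M] = \sum_i z_i = 0$, we have $\frac14 \Tr[M_-] \leq \Tr[\Sigma M_-] = \Tr[\Sigma M_+] \leq \frac74 \Tr[M_+]$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\textbf{Notation --}
We equip $\mcS_d$ with the inner product $\langle M, N \rangle = \Tr[MN]$ and its norm $\|\cdot\|_F$, so that $x^\T M x = \langle M, xx^\T \rangle$.
The orthogonal projection onto a subspace $L \subseteq \mcS_d$ is $P_L$.
The letters $c, C$ stand for positive universal constants, not necessarily the same at each occurrence.
By enlarging $C$ in Theorem~\ref{thm:main}, we may assume throughout that $d \geq 100$.

\subsection{A sequential construction}\label{subsec:construction}

We build matrices $W_0 = 0, W_1, \cdots, W_n \in \mcS_d$, with $W_k$ a function of $x_1, \cdots, x_k$, and aim for $\Id_d + W_k$ to fit the first $k$ points.
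Given $W_{k-1}$, let $V_k \subseteq \bbR^d$ be the span of its eigenvectors with eigenvalue in $[-1/2, 1/2]$.
The corrections allowed at step $k$ form the subspace
\begin{equation*}
L_k \coloneqq \big\{M \in \mcS_d \, : \, \range(M) \subseteq V_k \ \textrm{ and } \ M \perp \Id_d, \, W_{k-1}, \, x_1 x_1^\T, \cdots, x_{k-1} x_{k-1}^\T \big\},
\end{equation*}
which does not depend on $x_k$.
The error at the new point, and the direction in which we correct it, are
\begin{equation*}
r_k \coloneqq 1 - x_k^\T (\Id_d + W_{k-1}) x_k, \qquad Q_k \coloneqq P_{L_k}(x_k x_k^\T).
\end{equation*}
We say that step $k$ \emph{succeeds} if both of the following events occur:
\begin{equation*}
A_k \coloneqq \big\{\|W_{k-1}\|_F^2 \leq d/16\big\}, \qquad
B_k \coloneqq \big\{|r_k| \leq 1/6 \ \textrm{ and } \ \|Q_k\|_F^2 \geq 1/2\big\}.
\end{equation*}
We then set
\begin{equation*}
W_k \coloneqq W_{k-1} + \Delta_k, \qquad
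\Delta_k \coloneqq
\begin{dcases}
\frac{r_k}{\|Q_k\|_F^2} \, Q_k & \textrm{if step $k$ succeeds,} \\
0 & \textrm{otherwise.}
\end{dcases}
\end{equation*}
In both cases $\Delta_k \in L_k$, and
\begin{equation}\label{eq:step_size}
\|\Delta_k\|_F^2 \leq 2 r_k^2 \, \mathbf{1}_{A_k \cap B_k} \leq \frac{1}{16}.
\end{equation}

\begin{lemma}[Deterministic properties]\label{lemma:deterministic}
For any points $x_1, \cdots, x_n$ and any $k \leq n$:
\begin{itemize}
\item[$(i)$] $\Tr[W_k] = 0$ and $\|W_k\|_F^2 = \sum_{j \leq k} \|\Delta_j\|_F^2$.
\item[$(ii)$] $\|W_k\|_\op \leq 3/4$.
\item[$(iii)$] If steps $1, \cdots, k$ succeed, then $x_i^\T(\Id_d + W_k) x_i = 1$ for all $i \leq k$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lemma:deterministic}]
We argue by induction on $k$.
Point $(i)$ holds because $\Delta_k$ is orthogonal to $\Id_d$ and to $W_{k-1}$.

For $(ii)$, the symmetric matrix $\Delta_k$ has its range in $V_k$, so it vanishes on $V_k^\perp$.
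Hence $W_k$ is block diagonal with respect to $V_k \oplus V_k^\perp$.
Its first block has operator norm at most $1/2 + \|\Delta_k\|_F \leq 3/4$ by eq.~\eqref{eq:step_size}, and its second block is that of $W_{k-1}$.

For $(iii)$, we have $x_i^\T \Delta_k x_i = 0$ for $i < k$ because $\Delta_k \in L_k$, and $x_k^\T \Delta_k x_k = r_k$ because $\langle Q_k, x_k x_k^\T \rangle = \|Q_k\|_F^2$.
\end{proof}

\noindent
If all steps succeed, $\Sigma = \Id_d + W_n$ is therefore as required in Theorem~\ref{thm:main}.
It remains to bound the probability that some step fails.

\subsection{Controlling one step}\label{subsec:one_step}

We need two facts on a single Gaussian vector, proven in Section~\ref{subsec:proof_gaussian}.

\begin{lemma}[One Gaussian vector]\label{lemma:gaussian}
Let $d \geq 100$ and $x \sim \mcN(0, \Id_d/d)$.
\begin{itemize}
\item[$(i)$] Fix $\Sigma \in \mcS_d$ with $\Tr[\Sigma] = d$ and $\|\Sigma\|_\op \leq 2$, and let $r \coloneqq 1 - x^\T \Sigma x$.
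Then $\EE[r^2] = 2\|\Sigma\|_F^2/d^2$, and $\bbP[|r| \geq t] \leq 2 e^{-c d t^2}$ for $t \in [0,1]$.
\item[$(ii)$] Fix a subspace $L \subseteq \mcS_d$ of traceless matrices with $\dim L \geq 0.27 \, d^2$.
Then $\bbP\big[\|P_L(xx^\T)\|_F^2 < 1/2\big] \leq 4 e^{-cd}$.
\end{itemize}
\end{lemma}

\noindent
Write $\bbP_k$ and $\EE_k$ for probability and expectation over $x_k$, with $x_1, \cdots, x_{k-1}$ held fixed.
These earlier points determine $W_{k-1}$, $L_k$, and whether $A_k$ occurs.

Suppose that $A_k$ occurs.
Then at most $4\|W_{k-1}\|_F^2 \leq d/4$ eigenvalues of $W_{k-1}$ lie outside $[-1/2,1/2]$, so that $m \coloneqq \dim V_k \geq 3d/4$.
The symmetric matrices with range in $V_k$ form a space of dimension $m(m+1)/2$, in which $L_k$ is defined by $k+1$ linear equations. Thus
\begin{equation*}
\dim L_k \geq \frac{m(m+1)}{2} - (k+1) \geq \frac{m^2}{2} - n \geq \Big(\frac{9}{32} - \frac{1}{100}\Big) d^2 \geq 0.27 \, d^2.
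\end{equation*}
By Lemma~\ref{lemma:deterministic}, the matrix $\Id_d + W_{k-1}$ has trace $d$, operator norm at most $2$, and squared Frobenius norm $d + \|W_{k-1}\|_F^2 \leq 17d/16$.
Applying Lemma~\ref{lemma:gaussian} to $x_k$, we obtain
\begin{equation}\label{eq:one_step}
\bbP_k[B_k^c] \leq C e^{-cd} \qquad \textrm{and} \qquad \EE_k[r_k^2] \leq \frac{17}{8d} \qquad \textrm{on } A_k.
\end{equation}

\subsection{Concluding the proof}\label{subsec:conclusion}

For $s \in [0,1/16]$ we have $e^s \leq 1 + s + s^2 \leq 1 + \frac{17}{16} s$.
By eqs.~\eqref{eq:step_size} and \eqref{eq:one_step}, whether or not $A_k$ occurs,
\begin{equation*}
\EE_k \exp\big(\|\Delta_k\|_F^2\big) \leq 1 + \frac{17}{16} \cdot 2 \cdot \frac{17}{8d} \leq e^{5/d}.
\end{equation*}
Using Lemma~\ref{lemma:deterministic}$(i)$ and integrating over $x_n, \cdots, x_1$ in turn, we get $\EE \exp(\|W_n\|_F^2) \leq e^{5n/d} \leq e^{d/20}$.
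Markov's inequality then gives
\begin{equation*}
\bbP\big[\|W_n\|_F^2 > d/16\big] \leq e^{d/20 - d/16} = e^{-d/80}.
\end{equation*}
Since $\|W_k\|_F$ is non-decreasing in $k$, all the events $A_k$ occur when $\|W_n\|_F^2 \leq d/16$. Therefore, by eq.~\eqref{eq:one_step},
\begin{equation*}
\bbP[\textrm{some step fails}] \leq \bbP\big[\|W_n\|_F^2 > d/16\big] + \sum_{k=1}^n \bbP[A_k \cap B_k^c] \leq e^{-d/80} + C n e^{-cd}.
\end{equation*}
As $n \leq d^2$, the factor $n$ is absorbed by changing $c$ and $C$. This proves Theorem~\ref{thm:main}. \qed

\section{Auxiliary proofs}\label{sec:auxiliary}

\subsection{Two classical inequalities}

The following are the only results that we quote. They are Bernstein's inequality for $\chi^2$ variables and L\'evy's inequality on the sphere, see Theorems~2.8.2 and 5.1.4 of \cite{Ver18}.

\begin{proposition}[Bernstein]\label{prop:bernstein}
Let $g_1, \cdots, g_d$ be independent $\mcN(0,1)$ variables. For all $a \in \bbR^d \setminus \{0\}$ and $t \geq 0$,
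\begin{equation*}
\bbP\Big[\Big|\sum_{j=1}^d a_j (g_j^2 - 1)\Big| \geq t\Big] \leq 2 \exp\Big\{-c \min\Big(\frac{t^2}{\|a\|_2^2}, \frac{t}{\|a\|_\infty}\Big)\Big\}.
\end{equation*}
\end{proposition}

\begin{proposition}[L\'evy]\label{prop:levy}
Let $\omega$ be uniform on the unit sphere of $\bbR^d$, and let $h$ be a real function on this sphere that is $K$-Lipschitz for the Euclidean distance. For all $t \geq 0$,
\begin{equation*}
\bbP\big[|h(\omega) - \EE h(\omega)| \geq t\big] \leq 2 \exp\{-c d t^2/K^2\}.
\end{equation*}
\end{proposition}

\subsection{Proof of Lemma~\ref{lemma:gaussian}}\label{subsec:proof_gaussian}

Let $M \in \mcS_d$ have eigenvalues $\lambda_1, \cdots, \lambda_d$.
By rotation invariance, $x^\T M x - \Tr[M]/d$ has the law of $\sum_j (\lambda_j/d)(g_j^2 - 1)$. In particular,
\begin{equation}\label{eq:variance}
\EE\Big[\big(x^\T M x - \Tr[M]/d\big)^2\Big] = \frac{2\|M\|_F^2}{d^2}.
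\end{equation}

\myskip
\textbf{Point $(i)$ --}
Take $M = \Sigma$. The second moment of $r$ is given by eq.~\eqref{eq:variance}.
The tail bound is Proposition~\ref{prop:bernstein} with $a_j = \lambda_j/d$, for which $\|a\|_2^2 \leq 4/d$ and $\|a\|_\infty \leq 2/d$.

\myskip
\textbf{Point $(ii)$ --}
Let $(M_j)$ be an orthonormal basis of $L$, and let $h(u) \coloneqq \|P_L(uu^\T)\|_F^2 = \sum_j (u^\T M_j u)^2$.
The $M_j$ are traceless, so eq.~\eqref{eq:variance} gives $\EE h(x) = 2 \dim L/d^2 \geq 0.54$.
Write $x = \|x\|_2 \, \omega$, with $\omega$ uniform on the unit sphere and independent of $\|x\|_2$.
Then $h(x) = \|x\|_2^4 \, h(\omega)$ and $\EE\|x\|_2^4 = 1 + 2/d \leq 1.02$, so that $\EE h(\omega) \geq 0.52$.

On the unit sphere we have $h \leq 1$. Hence, for unit vectors $u, v$,
\begin{equation*}
|h(u) - h(v)| \leq 2 \big|\sqrt{h(u)} - \sqrt{h(v)}\big| \leq 2 \|uu^\T - vv^\T\|_F \leq 4 \|u - v\|_2.
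\end{equation*}
By Proposition~\ref{prop:levy}, $h(\omega) \geq 0.51$ except with probability at most $2e^{-cd}$.
By point $(i)$ with $\Sigma = \Id_d$ and $t = 1/200$, $\|x\|_2^4 \geq 0.99$ except with probability at most $2e^{-cd}$.
When both inequalities hold, $h(x) \geq 0.99 \cdot 0.51 > 1/2$. \qed

\end{document}
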